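# From a Staircase to a Cliff: Wide Gated and Attention Networks Learn All Their Features at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained from small initialization are expected to learn features one at a time, along a staircase of loss plateaus. Kunin et al. model this process by Alternating Gradient Flows (AGF), and report that the staircase blurs into a slide as the width grows. We study the wide limit of gradient flow for polynomial neurons of order at least three. We first prove that a slide never forms: on every task, every limiting loss curve has finitely many steps. We then prove that for gated networks, linear attention and multilinear models, the steps merge. On almost every sufficiently large dataset, the loss keeps its initial value until an explicit time and then falls to its global minimum in a single drop. In particular, a linear transformer with many heads learns all principal components of an in-context regression task at the same moment, however far apart their eigenvalues are. These results make no assumption on the training trajectory. The collapse depends on the architecture: an ungated quadratic network, which represents the same functions as a gated one, can keep several steps.

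## 1 Introduction

A network trained from small initialization appears to acquire its features in turn. Its loss rests on a plateau, drops when a feature is learned, and rests again [2–5]. This picture underlies accounts of emergence and scaling laws in which each feature has its own arrival time, determined by its strength [6, 7].

Alternating Gradient Flows [1] describe these dynamics by two alternating steps. During a plateau, small *dormant* neurons ascend a *utility*, their correlation with the residual. When one of them becomes large, the *active* neurons refit the data and the loss drops. The authors of [1] found that the steps blur as the width increases, and suggested that activations in close succession could produce a smooth slide. This raises a basic question, since the networks the theory aims to explain are wide. Does stepwise feature learning survive at large width?

For a broad class of architectures we prove that the limit is a single cliff. The cause is the memory of dormant neurons that AGF keeps track of. When the first neuron of a wide network activates, many others are close behind it. For neurons of order at least three, a larger norm means faster motion in every direction. The neurons that narrowly lost the race for the first feature therefore find the remaining features almost at once.

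We make four contributions.

1. We prove that limiting loss curves have finitely many steps on every task, even if the weights diverge (Section 3).
2. We prove that, on regular tasks, a plateau must end before the utility flow sends any interior point of the support of the initialization to infinity (Section 3).
3. We prove that gated, attention and multilinear networks have exactly one drop on almost every sufficiently large dataset. We compute its time and show that it ends at the global minimum (Section 4).
4. We prove the same for the in-context regression model of [1, 4] with Gaussian initialization, and show that removing the gate can preserve a second step (Section 4).

Appendix A discusses earlier work. Appendices B–D contain complete proofs.

## 2 Setting Up the Wide Limit

**Setup and notations.** Let $E$ be a finite-dimensional Euclidean space. A neuron is a homogeneous polynomial map $\phi:\mathbb R^m\to E$ of degree $\kappa\ge3$. We assume that its image spans $E$ and that some linear isometry of $\mathbb R^m$, such as flipping the output weight, changes its sign. A network of width $H$ computes
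$$f(x)=\langle F,\psi(x)\rangle,\qquad F=\sum_{i=1}^H\phi(\theta_i).$$
We consider three main examples.

- *Multilinear neurons* compute $\prod_{l=1}^\kappa\langle w^l,x^l\rangle$ with $w^l\in\mathbb R^{d_l}$. Here $\phi=\bigotimes_l w^l$ and $\psi=\bigotimes_l x^l$. A block with $d_l=1$ is an output weight and receives the constant input $1$.
- *Attention heads* are the case $(d_1,d_2,d_3)=(1,d,d)$, so that $\phi=a\,uv^\top$. This is the rank-one linear attention model of [1, 4], with value $a$, key $u$ and query $v$.
- *Gated neurons* compute $a\,(u^\top x)(v^\top x)$. Here $\phi=\frac a2(uv^\top+vu^\top)$ and $\psi=xx^\top$.

The squared loss depends on the data through the *task* $(\Lambda,r_0)=(\mathbb E[\psi\psi^\top],\mathbb E[y\psi])$. We assume $\Lambda\succ0$ and $r_0\neq0$. The residual, the excess loss over the global minimum, and the utility are
$$r=r_0-\Lambda F,\qquad \ell(r)=\tfrac12\langle r,\Lambda^{-1}r\rangle,\qquad \mathcal U(\theta;r)=\langle\phi(\theta),r\rangle .$$
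Gradient flow is $\dot\theta_i=\nabla\mathcal U(\theta_i;r)$. It exists for all times, because $|\Theta(t)-\Theta(0)|^2$ is at most $t$ times the initial loss, where $\Theta=(\theta_i)_i$.

Let $\alpha$ be the initialization scale. Put $z_i=\theta_i/\alpha$ and $\tau=\alpha^{\kappa-2}t$, and write $\mathcal L(\tau)=\ell(r(\tau))$. Every neuron solves exactly the same equation,
$$z'=\nabla\mathcal U(z;r(\tau)).\tag{1}$$
In the coordinates $\omega=z/|z|$ and $s=|z|^{2-\kappa}/(\kappa(\kappa-2))$, it reads
$$s'=-\mathcal U(\omega;r),\qquad \omega'=\frac{\nabla_{S}\,\mathcal U(\omega;r)}{\kappa(\kappa-2)\,s},\tag{2}$$
where $\nabla_S$ is the spherical gradient. We also study (1) with a prescribed function $r(\cdot)$, called a *control*. A solution *blows up* if $s$ reaches zero in finite time.

**Two ways to take the limit.** A *bounded initialization* draws the $z_i(0)$ independently from a continuous positive density on a bounded, convex, open set $\Omega\ni0$. Uniform and truncated normal laws are examples. A *Gaussian initialization* takes $z_i(0)=g_i/\sqrt{2\log H}$ with independent standard Gaussians $g_i$, and then $\Omega$ is the open unit ball. In both cases the initial points converge almost surely to $\overline\Omega$ in Hausdorff distance, by Borel–Cantelli. We consider two limits.

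- **(J)** The joint limit: the initialization is bounded, $H\to\infty$, and $\alpha=H^{-\beta}$ with $\frac1\kappa<\beta<\frac1\kappa+\frac1{\kappa-2}$.
- **(S)** The sequential limit: the initialization is bounded or Gaussian, $\alpha\to0$ first, and then $H\to\infty$.

For $\kappa=3$, the range in (J) is $\frac13<\beta<\frac43$. Its lower endpoint is the mean-field scale, and it contains $\alpha=H^{-1/2}$. The inner limit in (S) is the one for which AGF was designed.

A *limit curve* is a pointwise limit of $\mathcal L$ along a subsequence, or along iterated subsequences in (S). Since $\mathcal L$ is monotone, every subsequence has a further one that converges.

**The first jump time.** Let $\tau_*$ be the earliest blow-up time of a point of $\overline\Omega$ under the constant control $r_0$. If $\Omega$ is the unit ball, (2) gives
$$\tau_*=\frac1{\kappa(\kappa-2)\,\mathcal U^*(r_0)},\qquad \mathcal U^*(r)=\max_{|\omega|=1}\mathcal U(\omega;r).\tag{3}$$

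## 3 The Staircase Never Becomes a Slide

**Cost minimization.** Refitting may end at a degenerate critical point, or may send weights to infinity. To cover all cases at all widths, define
$$G(\Theta,r)=\sum_i|\theta_i|\,|\nabla\mathcal U(\theta_i;r)|.$$
Let $Z\subset E\times E$ be the set of limits of pairs $(F(\Theta_k),r_k)$ with $G(\Theta_k,r_k)\to0$, where the widths are arbitrary. This set depends only on the architecture. The *critical residuals* of a task are
$$\mathcal C=\{r:(\Lambda^{-1}(r_0-r),r)\in Z\}.$$
A *positive direction* of $r$ is a critical point of $\mathcal U(\cdot\,;r)$ on the unit sphere at which $\mathcal U>0$. We call a task *regular* if:

- **(R1)** distinct critical residuals have distinct losses;
- **(R2)** every positive direction of every critical residual is a nondegenerate critical point.

**Theorem 1.** *For every task, the set $\ell(\mathcal C)$ is finite. Let $\alpha\to0$ with $H\le\alpha^{-\kappa+c}$ for some $c>0$, and let the $z_i(0)$ lie in a fixed bounded set. Then every limit curve is a step function whose plateau values lie in $\ell(\mathcal C)$. Under (R1), the residual converges in $L^1_{\rm loc}$, along the same subsequence, to the corresponding step function $\bar r$ with values in $\mathcal C$.*

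The set $\ell(\mathcal C)$ does not depend on $H$. The theorem therefore describes the limit curves of both (J) and (S).

**Utility maximization.** The next result limits how long a plateau can last. We call a task *bounded* if, for each fixed width, the weights are bounded uniformly in time and over all sufficiently small initializations. This property is needed only for (S), and we verify it in each application.

**Theorem 2.** *Consider a regular task in the limit (J), or a regular and bounded task in the limit (S). Almost surely, every limit residual $\bar r$ has the following properties.*

1. *It equals $r_0$ on $[0,\tau_*)$.*
2. *No solution of $z'=\nabla\mathcal U(z;\bar r(\tau))$ that starts in $\Omega$ ever blows up.*
3. *Its first jump occurs at $\tau_*$, and it reaches $0$ in finite time.*

The main difficulty lies in part 2. The residual converges only in $L^1$, so brief fluctuations could turn back neurons that are about to activate. We show that they cannot turn back enough of them. The remaining neurons would dissipate more loss than the network started with.

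## 4 The First Drop Sets Off All the Others

We say that training has a *cliff* if, almost surely,
$$\mathcal L(\tau)\to\ell(r_0)\ \text{ for all }\tau<\tau_*,\qquad \mathcal L(\tau)\to0\ \text{ for all }\tau>\tau_*.$$
In (S), this means that the $\limsup$ of the error as $\alpha\to0$ tends to zero as $H\to\infty$.

**Ignition.** At time $\tau_*$, the image of $\Omega$ reaches to infinity along a positive direction $p$ of $r_0$. Its distant points respond to the next residual arbitrarily fast. We say that $r$ *ignites* $p$ if the solution of $z'=\nabla\mathcal U(z;r)$ from $p$ either blows up or converges to a point where $\nabla^2\mathcal U(\cdot\,;r)$ has a positive eigenvalue.

**Theorem 3.** *In the setting of Theorem 2, suppose that every nonzero critical residual ignites every positive direction of $r_0$. Then training has a cliff.*

**The cliff in action: generic datasets.** For multilinear neurons the utility is harmonic, so its flow preserves volume. This forces almost every direction with blocks of equal norm to blow up. For gated neurons the flow can be solved explicitly. In both cases, perturbing the data moves the positive directions of $r_0$ independently of a given critical residual. This gives our main result.

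**Theorem 4.** *Let $n\ge(\dim E)^2$. For Lebesgue-almost every dataset $(x_j,y_j)_{j\le n}$, training has a cliff:*

1. *for gated networks and for attention networks, in both limits (J) and (S);*
2. *for multilinear networks of any order $\kappa\ge3$ with $d_1+\dots+d_\kappa\ge2\kappa-1$, in the limit (J).*

When $\Omega$ is a ball, (3) shows that the time to fit the whole task depends only on its strongest feature. The weaker features and the conditioning of $\Lambda$ do not enter at leading order.

**The cliff in action: in-context regression.** The task of [1, 4] is not generic and needs its own statement. The tokens are $x_1,\dots,x_{N+1}\sim\mathcal N(0,\Sigma)$, with labels $y_j=b^\top x_j$ and $b\sim\mathcal N(0,I_d)$. The network predicts $y_{N+1}$ from $\psi=(\sum_{j\le N}y_jx_j)\,x_{N+1}^\top$ and is trained on the population loss.

**Theorem 5.** *For almost every spectrum $\lambda_1>\dots>\lambda_d>0$ of $\Sigma$, training has a cliff in both limits (J) and (S). In particular, initialize the value, key and query weights as independent $\mathcal N(0,\alpha_0^2)$ variables, and let $\alpha_0\to0$ and then $H\to\infty$. Then all $d$ principal components are learned at time*
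$$t=(1+o(1))\,\frac{\sqrt3}{N\lambda_1^2\,\alpha_0\sqrt{2\log H}}.$$

In [1], the $k$th jump time is bounded from below in terms of the largest dormant norm at an earlier jump $l<k$. With $l=0$, that bound would delay component $k$ by a factor $\lambda_1^2/\lambda_k^2$. Theorem 5 shows that this delay disappears at large width. The bound with $l=k-1$ is consistent with the theorem, since the dormant norms at the first jump grow without bound relative to their initial scale.

**Removing the gate preserves a second step.** The neuron $a(w^\top x)^2$ generates the same functions as the gated neuron and has the same order $\kappa=3$. Its wide limit is nevertheless different.

**Proposition 6.** *Consider the neurons $a(w^\top x)^2$ in the limit (J), with $\Omega$ the unit ball and $n\ge(\dim E)^2$. For almost every dataset whose least-squares quadratic form $\Lambda^{-1}r_0$ is indefinite, almost surely every limit curve has at least two drops.*

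## 5 Discussion, Limitations, and Future Work

For gated, attention and multilinear networks on a fixed generic task, the separation of feature arrival times disappears at large width. Explanations of emergence through separated arrival times must, for these architectures, draw on finite width, on tasks that grow with the width, or on special structure. Diagonal tensors [5] have such structure. Once a component is removed from the residual, the Hessian of the utility vanishes at that component, and ignition fails.

The results have three main limitations. First, they do not cover ReLU neurons, which have order two and were used in the slide experiment of [1]. Second, they give no rate in $H$ and do not resolve the inside of the cliff, where features may still arrive in sequence on a finer time scale. Third, the joint limit requires a bounded initialization and an upper bound on $\beta$. We expect these last two restrictions to be removable, but have not proved it.

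## A Additional Related Work

**Staircases and width.** The utility and the polar form (2) are taken from [1]. Zhang, Saxe and Latham [8] observe that adding attention heads shortens plateaus, and attribute this to smaller gaps between the initial weights of the heads. That observation anticipates our mechanism, but is not a limit theorem.

The closest rigorous result is [5]. It derives the full staircase for diagonal tensors at fixed width, and a sharp transition when there are many components of *equal* strength. Our cliff concerns generic tasks whose features have arbitrarily different strengths. Kumar and Haupt [11] analyze homogeneous networks up to the first saddle and locally near later saddles. Guarantees for overparameterized tensor decomposition appear in [9, 10], for modified algorithms.

**Techniques.** The idea that neurons in every direction prevent a wide network from stalling goes back to Chizat and Bach [12]. The finiteness of $\ell(\mathcal C)$ is a width-independent form of the generalized Sard theorem [13]. Differentiating along semialgebraic curves to control radial motion follows [14]. Comparing two trajectories near a strict saddle follows [15].

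## B Complete Proofs for the Staircase

We use the basic theory of semialgebraic sets [16]: quantifier elimination, semialgebraic choice, generic smoothness, and finite partitions into connected smooth semialgebraic manifolds. We also use two forms of Puiseux's theorem.

- **(P1)** A nonzero semialgebraic curve $v(e)$ satisfies $v\sim e^qv_0$ and $ev'=qv+o(|v|)$ as $e\downarrow0$, for some rational $q$ and $v_0\ne0$. In particular, $ev'\to0$ if $v$ is bounded.
- **(P2)** A semialgebraic function of $(t,e)$ is, for $t$ in a suitable subinterval and small $e>0$, either zero or of the form $e^qv(t,e^{1/k})$, with $v$ analytic and nonvanishing up to $e=0$ [17].

### B.1 Critical residuals

**Lemma B.1.** *The set $Z$ is semialgebraic. Every smooth semialgebraic curve $(F(t),r(t))$ in $Z$ satisfies $\langle r,F'\rangle=0$, and $\dim Z\le\dim E$.*

*Proof.* For fixed $r$, the pair $(F,G)$ is a sum of $\kappa$-homogeneous contributions of the neurons. By Carathéodory's theorem for cones, the same pair is realized at width $\dim E+1$. Hence $Z$ is semialgebraic.

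Suppose $\langle r,F'\rangle\neq0$ on an interval. Choose semialgebraic $\Theta(t,e)$ and $r(t,e)$ that approximate $(F(t),r(t))$ within $e$ and have $G<e$. Apply (P2) to the coordinates of $\Theta$ and of $F(\Theta)$. On a subinterval, this gives $|\partial_t\theta_i|\le C|\theta_i|$ and $\partial_tF(\Theta)\to F'(t)$ as $e\to0$. But
$$|\langle r(t,e),\partial_tF(\Theta)\rangle|\le CG\to0,$$
a contradiction.

Thus the form $\langle r,dF\rangle$ vanishes on each manifold in a partition of $Z$. So does its exterior derivative, the symplectic form of $E\times E$. Each manifold therefore has dimension at most $\dim E$. ∎

**Lemma B.2.** *The set $\ell(\mathcal C)$ is finite for every task. For every $\Lambda$, condition (R1) holds for almost every $r_0$.*

*Proof.* Along a smooth semialgebraic curve in $\mathcal C$, we have $\ell(r)'=-\langle r,F'\rangle=0$. So $\ell$ is constant on each of finitely many pieces of $\mathcal C$.

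If (R1) failed on a set of positive measure, there would be an open set of $r_0$ with smooth semialgebraic choices $r_1(r_0)\ne r_2(r_0)$ of critical residuals of equal loss. Lemma B.1 gives $\langle r_j,\Lambda^{-1}(dr_0-dr_j)\rangle=0$. Hence $\nabla_{r_0}\ell(r_j)=\Lambda^{-1}r_j$. Equal losses then force $r_1=r_2$. ∎

### B.2 Proof of Theorem 1

The next identity rules out a slow descent driven by very large neurons that cancel each other.

**Lemma B.3.** *Let a fixed number of neurons $\vartheta_i$ and a vector $r$ depend on a sequence $\alpha\to0$, with $F$, $r$ and $G$ bounded. Suppose that*
$$\frac{\log|\vartheta_i|}{\log(1/\alpha)}\to q_i\in[-\infty,\infty),\qquad \mathcal U(\vartheta_i;r)\to u_i .$$
*Then $\sum_{q_i>0}q_iu_i=0$.*

*Proof.* Discard the neurons with $q_i<0$, which tend to zero. Fix $\delta>0$ and rationals $q_i^-<q_i<q_i^+$ within $\delta$ of $q_i$. Consider the conditions
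$$e^{-q_i^-}\le|\vartheta_i|\le e^{-q_i^+},\qquad|\mathcal U(\vartheta_i;r)-u_i|\le\delta,\qquad |F|,|r|,G\le C.$$
They are semialgebraic and can be satisfied for arbitrarily small $e$. They can therefore be satisfied along a semialgebraic curve with $e\downarrow0$.

By (P1), $e\vartheta_i'=-\tilde q_i\vartheta_i+o(|\vartheta_i|)$ with $|\tilde q_i-q_i|\le\delta$. Euler's identity gives
$$\langle r,eF'\rangle=-\kappa\sum_i\tilde q_i\,\mathcal U(\vartheta_i;r)+o(1).$$
The left side tends to zero because $F$ is bounded. Let $\delta\to0$. ∎

*Proof of Theorem 1.* Fix a horizon $T$ and put
$$D=-\mathcal L'=\alpha^\kappa\sum_i|z_i'|^2,\qquad X=\alpha^\kappa\sum_i|z_i|^2 .$$
Then $G\le\sqrt{XD}$, $\int_0^TD\le C$, and $X(0)\to0$. Since $|(\sqrt X)'|\le\sqrt D$, the function $X$ is bounded on $[0,T]$. In particular the numbers $p_i=\log_+|z_i|/\log(1/\alpha)$ are bounded.

We claim that $X\to0$ uniformly on $[0,T]$. Define
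$$Y=\frac{\alpha^\kappa}{\log(1/\alpha)}\sum_i\int_0^{|z_i|}x\log_+x\,dx,\qquad\text{so that}\qquad Y'=\kappa\alpha^\kappa\sum_ip_i\,\mathcal U(z_i;r).$$
We first show that $Y'\to0$ along any sequence of times at which $D$ is bounded.

At each such time, Carathéodory's theorem gives at most $\dim E+3$ neurons and weights $c_i>0$ such that replacing $\alpha^\kappa\sum_i$ by $\sum_ic_i$ preserves $F$, $X$, $D$ and $Y'$. Put $\vartheta_i=c_i^{1/\kappa}z_i$ and $\nu_i=c_i|z_i|^2\le X$. Then $\sum_i\phi(\vartheta_i)=F$, and
$$|\vartheta_i|^\kappa=\nu_i|z_i|^{\kappa-2},\qquad|\vartheta_i|\,|\nabla\mathcal U(\vartheta_i;r)|\le\sqrt{\nu_iD},\qquad Y'=\kappa\sum_ip_i\,\mathcal U(\vartheta_i;r).$$
Pass to a subsequence on which the number of selected neurons is constant, $\nu_i$ and $p_i$ converge, and the limits $q_i,u_i$ of Lemma B.3 exist. If $\nu_i\to0$, then $u_i=0$. Otherwise $(\kappa-2)p_i\to\kappa\max(q_i,0)$. Lemma B.3 now gives $Y'\to0$.

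At all times $|Y'|\le C\sqrt D$. So the times with $D>K$ contribute at most $C/\sqrt K$ to $\int_0^T|Y'|$. As $K$ is arbitrary and $Y(0)\to0$, we obtain $Y\to0$ uniformly. Splitting the neurons at $|z_i|=\alpha^{-c/4}$ gives $X\le\alpha^{c/2}+CY$. This proves the claim.

It follows that $G\to0$ in $L^2(0,T)$, and almost everywhere along a further subsequence. At any such time, every limit point of $r(\tau)$ lies in $\mathcal C$. The limit curve is thus monotone and almost everywhere valued in the finite set $\ell(\mathcal C)$. So it is a step function. Under (R1), its value determines the limit of $r(\tau)$, and dominated convergence finishes the proof. ∎

## C Complete Proofs for the Dormant Neurons

All controls below are measurable and bounded by a fixed constant that also bounds the true residual. We use the theorem of Łojasiewicz [18] for analytic gradient flows. Bounded trajectories converge. Near a critical point $q$, any arc of a trajectory has length at most
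$$C\big(|\mathcal U_{\rm start}-\mathcal U(q)|^\nu+|\mathcal U_{\rm end}-\mathcal U(q)|^\nu\big)\quad\text{for some }\nu>0.\tag{4}$$

### C.1 Blow-up under step controls

**Lemma C.1.**

1. *Under a constant control, a solution blows up if and only if $\mathcal U>0$ at some time. The remaining time is then at most $s/\mathcal U(\omega)$, and $\omega$ converges to a positive direction. Otherwise $|z|$ is nonincreasing.*
2. *Suppose that a point of $\Omega$ blows up under a step control $\bar r$. Then there are a nonempty open set $O\subset\Omega$, a compact interval $J$ in the interior of a plateau, and $\delta>0$ with the following property. Every solution from $O$ blows up during $J$ under every control that is $\delta$-close to $\bar r$ both in $L^1(0,\max J)$ and uniformly on $J$.*

*Proof.* Part 1 follows from (2). The value $\mathcal U(\omega)$ is nondecreasing. At blow-up $\int d\tau/s$ diverges, so $\omega$ runs through a complete spherical gradient trajectory.

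For part 2, we may assume that the blow-up time is interior to a plateau, with value $r_*$. If it is the right endpoint, slightly dilate the position at the left endpoint. This makes blow-up earlier, and the new solution still starts in the open set $\Omega$.

Choose a regular value $c>0$ of $\mathcal U(\cdot\,;r_*)$ on the sphere that the solution eventually exceeds. For controls uniformly close to $r_*$, the set $\{\mathcal U(\omega;r_*)\ge c\}$ is forward invariant, and $s'\le-c/2$ on it. Take $J=[t_0,t_1]$ around the blow-up time, with $t_0$ so close to it that $\mathcal U(\omega(t_0);r_*)>c$ and $s(t_0)<c(t_1-t_0)/4$. Continuous dependence on $[0,t_0]$ gives the claim. ∎

### C.2 Fluctuations cannot stop enough neurons

On $[0,T]$, define the distance between controls and the action of a solution by
$$\operatorname{dist}(r,\tilde r)=\sup_{\tau\le T}\Big|\int_0^\tau(\tilde r-r)\Big|,\qquad\mathcal A(z(0),r)=\int_0^T|z'|^2 .$$
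The action is infinite if the solution blows up.

**Lemma C.2.** *Let $\bar r$ be a step control whose values have only nondegenerate positive directions. Suppose that some point of $\Omega$ blows up under $\bar r$. Fix $\zeta\in(0,1)$ and a sufficiently large $T$.*

*There are $c,\delta_0>0$ and a compact set $\Omega'\subset\Omega$ such that the following holds for all small $h$. Whenever $\|r-\bar r\|_{L^1(0,T)}\le\delta_0$, there is an open set $O\subset\Omega'$ of volume at least $ch^\zeta$ with*
$$\mathcal A(z,\tilde r)\ge c\,h^{-(1-\zeta)\kappa/(\kappa-2)}\qquad\text{for all }z\in O\text{ and }\operatorname{dist}(r,\tilde r)\le2h .$$

*Proof.* By Lemma C.1, an open subset of $\Omega$ blows up in the interior of a plateau, with value $r_*$. The stable manifolds of positive directions other than local maxima have measure zero. So some solution $\hat z$ from $\Omega$ blows up at an interior time $\hat\tau<T$, with direction tending to a nondegenerate local maximum $p$. Let $u=\mathcal U(p;r_*)>0$.

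Let $\xi$ be the orthogonal projection of $\omega$ onto $p^\perp$. Near $p$, equation (2) takes the form
$$s'=-A(\xi)r,\qquad\xi'=B(\xi)r/s,$$
with $A$ and $B$ smooth. Moreover,
$$A(0)r_*=u,\qquad DA(0)r_*=0,\qquad B(0)r_*=0,\qquad M:=DB(0)r_*\prec0,$$
and $M$ is symmetric.

Constants written $C$ or $\mu$ do not depend on the small number $\rho>0$, which is fixed in Step 2. Choose $t_0<\hat\tau$ in the plateau with $\hat\omega(t_0)$ near $p$ and $|\hat\xi(t_0)|<\rho/2$. Put $e(t)=|r(t)-r_*|$. Call a time $\tau>t_0$ *good* if
$$\int_t^\tau e\le\rho^2(\tau-t)\qquad\text{for all }t\in[t_0,\tau].$$
Write $\sigma=\tau-t$.

*Step 1: every good time near $\hat\tau$ is a blow-up time.* Modify the equation for $\xi$ by clipping $s$ to the interval $[u\sigma/2,2u\sigma]$. Start at time $t_0$ from any $s_0\in\mathbb R$ and $|\xi_0|<\rho/2$. While $|\xi|\le\rho$, we have $|\xi|'\le(-\mu|\xi|+Ce)/\sigma$ for some $\mu>0$. For good $\tau$, summing over dyadic ranges of $\sigma$ gives
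$$|\xi(t)|\le\frac\rho2+C\int_{t_0}^t\Big(\frac{\sigma(t)}{\sigma(t')}\Big)^{\mu}\frac{e(t')}{\sigma(t')}\,dt'\le\frac\rho2+C\rho^2<\rho .$$
So the modified solution exists up to $\tau$, and $s(t)-s(\tau)=(u+O(\rho))\sigma$. If $s(\tau)=0$, the clipping is never used. We then have a true solution that blows up at $\tau$ and satisfies
$$|\xi|\le\rho,\qquad u\sigma/2\le s\le2u\sigma.\tag{5}$$

The value $s(\tau)$ is continuous in $s_0$, $\xi_0$, $\tau$ and $r\in L^1$, as long as $\tau$ is good for $r$. This follows from continuous dependence away from $\tau$ and the bound $|s'|\le C$.

Take $r=r_*$, $\tau=\hat\tau$ and $\xi_0=\hat\xi(t_0)$. Then $s(\tau)$ is negative for $s_0\le0$ and positive for large $s_0$. It can vanish only at $s_0=\hat s(t_0)$, because the time to blow-up is proportional to $s_0$. So it has opposite signs at the ends of any small interval $I$ around $\hat s(t_0)$.

These signs persist for $\xi_0$ in a small ball $\Xi$, for good $\tau$ in a small interval $J$ around $\hat\tau$, and for small $\delta_0$. For each such $\xi_0$ and $\tau$ we obtain $s_0(\xi_0,\tau)\in I$ whose solution satisfies (5).

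We take $I$, $\Xi$ and $\delta_0$ so small that the backward flow of $r$ carries a fixed neighborhood of $I\times\Xi$ into a compact set $\Omega'\subset\Omega$. Its bi-Lipschitz constants are then uniform in $r$.

*Step 2: these solutions are stable.* Let $(s,\xi)$ be a solution from Step 1. Let $(\tilde s,\tilde\xi)$ have a control $\tilde r$ with $\operatorname{dist}(r,\tilde r)\le2h$, and data at $t_0$ within $O(h)$ of those of $(s,\xi)$. Put
$$\Delta=(\tilde s-s,\ \sigma(\tilde\xi-\xi)),\qquad l=h^{1-\zeta}.$$
As long as $|\Delta|\le\rho\sigma$, subtracting the two systems gives
$$\Delta'=\operatorname{diag}\Big(0,\ \frac Ms-\frac1\sigma\Big)\Delta+O\Big(\frac{(\rho+e)|\Delta|}\sigma\Big)+P\,(\tilde r-r),$$
where $P=(-A(\tilde\xi),\ \sigma B(\tilde\xi)/\tilde s)$. We have $|P|\le C$ and $|P'|\le C/\sigma$, and the block-diagonal matrix is negative semidefinite. Therefore $\tilde\Delta=\Delta-P\int_0^t(\tilde r-r)$ satisfies
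$$|\tilde\Delta|'\le C(\rho+e)|\tilde\Delta|/\sigma+Ch/\sigma .$$
Goodness and integration by parts give $\int_{t_0}^te/\sigma\le\rho^2\big(1+\log(\sigma(t_0)/\sigma(t))\big)$. By Grönwall's inequality,
$$|\Delta|=O\big(h\,l^{-C\rho}\log(1/l)\big)\qquad\text{for }\sigma\ge l.$$
Fix $\rho<u/4$ small enough for Step 1 and with $C\rho<\zeta$. The bound is then $o(l)$, so $|\Delta|\le\rho\sigma$ persists. Hence
$$u\sigma/4\le\tilde s\le3u\sigma\qquad\text{for }\sigma\ge l.\tag{6}$$
Between $\sigma=16l$ and $\sigma=l$, the value $\tilde s$ falls from at least $4ul$ to at most $3ul$. So $|\tilde z|$ grows by at least $c\,l^{-1/(\kappa-2)}$ in time $15l$. By Cauchy–Schwarz, the action is at least $c\,l^{-\kappa/(\kappa-2)}$.

*Step 3: their volume is large.* By the Hardy–Littlewood maximal inequality, at least half of $J$ is good if $\delta_0$ is small. Choose $c/l$ good times in $J$ that are $8l$-separated.

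For fixed $\xi_0$, the corresponding values $s_0$ are $2h$-separated. Indeed, suppose two of them were closer, with times $\tau<\tau'$. Apply (6) with $\tilde r=r$. The solution blowing up at $\tau'$ would have $s(\tau-l)\le3ul$, whereas (5) gives $s(\tau-l)\ge9ul/2$.

Take the union, over $\xi_0\in\Xi$ and the chosen times, of the open $h$-balls around $(s_0(\xi_0,\tau),\xi_0)$. By Fubini, it has volume at least $ch/l=ch^\zeta$. Let $O$ be its image under the backward flow of $r$ to time $0$.

On $[0,t_0]$ the solutions from $O$ are uniformly bounded. Integration by parts and Grönwall's inequality show that replacing $r$ by $\tilde r$ moves them by $O(h)$ there. Step 2 therefore applies to every point of $O$. ∎

### C.3 Proof of Theorem 2

**Part 1.** Fix $\tau<\tau_*$. Under controls uniformly close to $r_0$, solutions from a neighborhood of $\overline\Omega$ stay bounded up to time $\tau$. While the true residual is that close to $r_0$, we thus have $|F|\le CH\alpha^\kappa\to0$. By continuity it remains close, and $r\to r_0$ uniformly on $[0,\tau]$.

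**Part 2 in the limit (J).** Since $\kappa\beta<1+\frac\kappa{\kappa-2}$, we can fix $\zeta\in(0,\frac12)$ with
$$\gamma:=-\kappa\beta+1-\zeta+(1-2\zeta)^2\frac\kappa{\kappa-2}>0 .$$
Let $h=H^{-1+2\zeta}$ and fix an integer $T$. The primitives of controls are uniformly Lipschitz. So the controls have a deterministic $h$-net for $\operatorname{dist}$ with at most $\exp(Ch^{-1}\log(1/h))$ elements.

For $\hat r$ in the net, let $O(\hat r)$ be the interior of the set of $z\in\Omega$ such that
$$\mathcal A(z,\tilde r)\ge h^{-(1-2\zeta)\kappa/(\kappa-2)}\qquad\text{whenever }\operatorname{dist}(\hat r,\tilde r)\le h.$$
These sets are deterministic. A set of probability at least $H^{-\zeta}$ contains fewer than $H^{1-\zeta}/2$ initial points with probability at most $\exp(-H^{1-\zeta}/8)$. We apply a union bound and Borel–Cantelli. Almost surely, for each $T$ and all large $H$, every $O(\hat r)$ of probability at least $H^{-\zeta}$ contains at least $H^{1-\zeta}/2$ initial points.

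Suppose that a point of $\Omega$ blows up under a limit residual $\bar r$. By Theorem 1 and (R2), Lemma C.2 applies to the true residual $r$ for large $H$ in the subsequence. Take $\hat r$ within $h$ of $r$. Then $O(\hat r)$ contains the set given by the lemma, so its probability is at least $ch^\zeta\ge H^{-\zeta}$. The energy identity now gives
$$\mathcal L(0)\ge\alpha^\kappa\sum_i\mathcal A(z_i(0),r)\ge\tfrac12H^\gamma .$$
This is impossible, since $\mathcal L(0)\to\ell(r_0)$.

**Part 2 in the limit (S).** Let $\bar r_H$ be the inner limit at width $H$. We claim that $r\to\bar r_H$ locally uniformly in the interior of each plateau.

Let $r_*$ be the value on the plateau. Since $\mathcal C$ is finite, the shell $\delta\le|r-r_*|\le2\delta$ misses $\mathcal C$ for small $\delta$. By the definition of $\mathcal C$, the quantity $G$ is bounded below while the residual is in this shell. The weights are bounded, so the gradient of the loss is bounded below there. Crossing the shell also requires a parameter path of length bounded below. Each crossing therefore lowers the loss by a fixed amount, which cannot happen inside a plateau as $\alpha\to0$. This proves the claim.

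Suppose that a point of $\Omega$ blows up under $\bar r=\lim\bar r_H$, and take $O,J,\delta$ from Lemma C.1. For large $H$, the set $O$ contains an initial point. Also $\bar r_H$ is close to $\bar r$ in $L^1(0,\max J)$ and equals it near $J$. For small $\alpha$, a neuron of the true gradient flow would then blow up, which is impossible.

**Part 3.** Let $z_*\in\overline\Omega$ blow up at $\tau_*$ under $r_0$. If the first plateau lasted beyond $\tau_*$, then $(1-\epsilon)z_*\in\Omega$ would blow up for small $\epsilon$. So the first jump occurs at $\tau_*$.

Now suppose that $\bar r$ equals some $r\ne0$ on a half-line $(\tau_1,\infty)$. Since the image of $\phi$ spans $E$ and is symmetric, there is a direction with $\mathcal U(\cdot\,;r)>0$. Place a very small point in this direction at time $\tau_1$. As $|s'|$ is bounded, its backward solution starts in $\Omega$. Its forward solution blows up, contradicting part 2. ∎

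## D Complete Proofs for the Cliff

### D.1 Proof of Theorem 3

Suppose that a limit residual equals some $r\neq0$ on an interval $(\tau_*,\tau_*+\delta)$. We find a point of $\Omega$ that blows up, contradicting Theorem 2. It then follows that every limit curve is the cliff.

Let $z_*(\cdot)$ start in $\overline\Omega$ and blow up at $\tau_*$ under $r_0$. Its direction tends to a positive direction $p$, and its coordinate $s$ is comparable to $\tau_*-\tau$. The function
$$z_\epsilon(\tau)=(1-\epsilon)\,z_*\big((1-\epsilon)^{\kappa-2}\tau\big)$$
is also a solution, and $|z_\epsilon(\tau)|^{2-\kappa}\asymp\tau_*-\tau+\epsilon$ on $[0,\tau_*]$. So $z_\epsilon(\tau_*)=R_\epsilon\omega_\epsilon$ with $R_\epsilon^{2-\kappa}\asymp\epsilon$ and $\omega_\epsilon\to p$.

By convexity, $\Omega$ contains a ball of radius $c\epsilon$ around $z_\epsilon(0)$. Within distance $1$ of $z_\epsilon(\tau)$, the vector field has Lipschitz constant at most $C/(\tau_*-\tau+\epsilon)$. The backward flow therefore expands distances by at most $\epsilon^{-C}$. Hence, for some $k$, the image of $\Omega$ at time $\tau_*$ contains $R_\epsilon\mathcal B_\epsilon$, where $\mathcal B_\epsilon$ is the ball of radius $\epsilon^k$ around $\omega_\epsilon$.

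By homogeneity, it suffices to find a point of $\mathcal B_\epsilon$ that blows up under $r$ in time $o(1/\epsilon)$. If $p$ blows up under $r$, then $\omega_\epsilon$ does so in time $O(1)$.

Otherwise the solution from $p$ converges to a critical point $q$ whose Hessian has a positive eigenvalue. Let $\mu$ be the smallest such eigenvalue. Euler's identity gives $\mathcal U(q;r)=0$. Take a ball $\mathcal N$ around $q$ on which (4) holds and the Hessian stays within $\mu/8$ of its value at $q$.

By (4) and the monotonicity of $\mathcal U$, there is a smaller ball $\mathcal N'$ such that every solution from $\mathcal N'$ that leaves $\mathcal N$ has $\mathcal U\ge c>0$ on leaving. Such a solution blows up within a further time $O(1)$.

After a fixed time, the image of $\mathcal B_\epsilon$ contains a ball of radius $c\epsilon^k$ inside $\mathcal N'$. Take two points of this ball that differ by $c\epsilon^k$ along an eigenvector with positive eigenvalue. Split the difference of their solutions as $d_++d_-$, along the positive and nonpositive spectral subspaces at $q$. While both solutions lie in $\mathcal N$ and $|d_-|\le|d_+|$,
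$$|d_+|'\ge\tfrac34\mu|d_+|,\qquad|d_-|'\le\tfrac14\mu|d_+| .$$
So $|d_-|\le|d_+|$ persists and $|d_+|$ grows exponentially. One of the two solutions leaves $\mathcal N$, and blows up, in time $O(\log(1/\epsilon))$. ∎

### D.2 Utility maximization for multilinear neurons

Call $\theta$ *balanced* if all its blocks have the same nonzero norm. Positive directions are balanced, by Euler's identity applied to each block.

**Lemma D.1.** *Let $m=\sum_ld_l\ge2\kappa-1$ and $r\neq0$. Then almost every balanced unit vector blows up under $r$.*

*Proof.* The field $\nabla\mathcal U$ is divergence-free and conserves the $\kappa-1$ quantities $|w^l|^2-|w^\kappa|^2$. It therefore preserves the measure $\nu$ on the balanced cone obtained by dividing the volume form by their differentials. If $\varrho$ is the common norm of the blocks and $\omega^l$ are their directions, then
$$d\nu=C\varrho^{\,m-2\kappa+1}\,d\varrho\prod_ld\omega^l .$$
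By the assumption on $m$, this measure is finite on the unit ball.

Let $W$ be the set of balanced points of the unit ball that never blow up. Their solutions remain in the ball. Along them, $\mathcal U\le0$ is nondecreasing and $(|z|^2)'=2\kappa\,\mathcal U$, so $\mathcal U\to0$. Invariance of $\nu$ and monotone convergence give
$$\nu(W)\le\nu\{|z|\le1,\ |\mathcal U|\le\delta\}\qquad\text{for every }\delta>0.$$
A nonzero multilinear form vanishes only on a $\nu$-null set, so $\nu(W)=0$. Since blowing up is invariant under dilations, the claim follows. ∎

### D.3 Utility maximization and cost minimization for matrix neurons

For attention heads and gated neurons, put $\xi=(u,v)$. Then
$$\mathcal U=a\,u^\top rv=\tfrac a2\,\xi^\top M\xi,\qquad M=\begin{pmatrix}0&r\\r^\top&0\end{pmatrix}.$$
Since $\nabla_u\mathcal U=a\,rv$ and $\nabla_v\mathcal U=a\,r^\top u$, we have $|Fr^\top|\le G$ and $|F^\top r|\le G$. In particular,
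$$Fr^\top=F^\top r=0\qquad\text{on }Z.\tag{7}$$

**Lemma D.2.**

1. *If the nonzero singular values of $r$ are simple, then its positive directions are nondegenerate.*
2. *Let $(F,r)\in Z$ with $r\ne0$, and let $p=(a,u,v)$ be balanced. If $r$ does not ignite $p$, then $\mathcal U(p;r)<0$ and $Fv=0$.*

*Proof.* For any neuron, positive directions correspond by rescaling to nonzero solutions of $\nabla\mathcal U(\theta)=\theta$. They are nondegenerate exactly when $\nabla^2\mathcal U(\theta)-I$ is invertible, since the radial eigenvalue of this matrix is $\kappa-2\ne0$.

Here a solution satisfies $aM\xi=\xi$. On the plane spanned by the $a$-axis and $\xi$, the matrix has determinant $-|\xi|^2/a^2$. On the orthogonal complement it equals $aM-I$, which is invertible when the eigenvalue $1/a$ of $M$ is simple. This proves part 1.

For part 2, assume $a>0$ by flipping the signs of $a$ and $u$. The relation $2a^2=|\xi|^2$ is conserved. So $\xi=e^{\chi M}\xi(0)$, where $\chi'=|\xi|/\sqrt2$, and $\chi\to\infty$ along the maximal solution.

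If $\xi(0)$ has a component in the positive spectral subspace of $M$, then $\mathcal U$ becomes positive and the solution blows up. If it has none, but has a component in $\ker M$, then the solution converges to a point with $a>0$. The Hessian there contains the principal block $aM$. This block has a positive eigenvalue, because $M\ne0$ has a symmetric spectrum.

In the remaining case, $\xi(0)$ lies in the negative spectral subspace. Then $\mathcal U(p;r)<0$ and $v\in\operatorname{range}r^\top$, so $Fv=0$ by (7). ∎

**Lemma D.3.** *Suppose that $\operatorname{rank}F+\operatorname{rank}r=d$ for every $r\in\mathcal C$, where $F=\Lambda^{-1}(r_0-r)$. Then the task is bounded.*

*Proof.* Fix the width. Small initializations lie in the forward invariant semialgebraic set $\mathcal S$ on which $\mathcal L\le\ell(r_0)+1$ and every neuron has $|a^2-|u|^2|\le1$ and $|a^2-|v|^2|\le1$. Put $g=(1+|\Theta|)\,|\nabla\mathcal L|$, so that $g\ge G$. Define
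$$\Gamma(l)=\min\big(1,\ \inf\{g(\Theta):\Theta\in\mathcal S,\ \mathcal L(\Theta)=l\}\big).$$
Along the flow,
$$\frac d{dt}\log(1+|\Theta|)\le\frac{|\nabla\mathcal L|^2}g\le-\frac{\dot{\mathcal L}}{\Gamma(\mathcal L)} .$$
It suffices to show that $1/\Gamma$ is locally integrable. By (P1), this follows if $\Gamma(l)/|l-l_0|\to\infty$ as $l\to l_0$, for every $l_0$.

Suppose not. Then there is a semialgebraic curve $\Theta(e)\in\mathcal S$ with $\mathcal L=l_0\pm e$ and $g=O(e)$. Along it, $(F,r)$ converges, and the limit of $r$ is a critical residual. Let $k$ be the rank of the limit of $F$.

Since $|Fr^\top|=O(e)$, the matrix $r$ has $k$ singular values of size $O(e)$. By hypothesis, the other $d-k$ are bounded below. Let $\hat r=r+O(e)$ be the truncation of $r$ to the latter. Since $eF'\to0$,
$$\mp e=\langle r,eF'\rangle=\sum_i\nabla\mathcal U(\theta_i;\hat r)\cdot e\theta_i'+o(e).$$
We show that every term of the sum is $o(e)$, which is a contradiction.

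If $\theta_i$ is bounded, then $\nabla\mathcal U(\theta_i;\hat r)=O(e)$ and $e\theta_i'\to0$.

If $\theta_i$ is unbounded, then $|a|\sim|u|\sim|v|\to\infty$. From $|\hat rv|\le|rv|$ and $|\hat r^\top u|\le|r^\top u|$, we get
$$|\theta_i|\,|\nabla\mathcal U(\theta_i;\hat r)|=O(e),\qquad|\mathcal U(\theta_i;\hat r)|\le C|a|\,|\hat rv|\,|\hat r^\top u|=O(e^2).$$
By (P1), $e\theta_i'=q\theta_i+o(|\theta_i|)$. The term therefore equals $3q\,\mathcal U(\theta_i;\hat r)+o(e)=o(e)$. ∎

### D.4 Proof of Theorem 4

We verify the hypotheses of Theorem 3.

**From datasets to tasks.** Let $\mathcal V$ be the span of the operators $\psi(x)\psi(x)^\top$. For almost every dataset with $n\ge(\dim E)^2$, the operators $\psi(x_j)\psi(x_j)^\top$ span $\mathcal V$. The vectors $\psi(x_j)$ then span $E$, so $\Lambda\succ0$. Rescaling the $x_j$ and varying the $y_j$ shows that the map from datasets to tasks in $\mathcal V\times E$ is a submersion there. It therefore suffices to treat almost every task in $\mathcal V\times E$ with $\Lambda\succ0$.

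We also have
$$\mathcal VF=E\qquad\text{for every }F\ne0.\tag{8}$$
Indeed, if $\tilde F\perp\mathcal VF$, then the product of polynomials $\langle F,\psi(x)\rangle\langle\tilde F,\psi(x)\rangle$ vanishes identically. So $\tilde F=0$.

**Regularity.** By Lemma B.2, almost every task satisfies (R1) and has a finite set $\mathcal C$.

Let $g$ range over invertible block-diagonal changes of the parameters. For gated neurons, take $g=\operatorname{diag}(1,B,B)$. Then $\phi(g\theta)=\hat g\phi(\theta)$ for a linear map $\hat g$. The transformation
$$(\Lambda,r_0)\mapsto(\hat g^\top\Lambda\hat g,\ \hat g^\top r_0)$$
is a linear automorphism of $\mathcal V\times E$. It sends $\mathcal C$ to $\hat g^\top\mathcal C$, because $G$ changes by a bounded factor. By Fubini, (R2) holds for almost every task once we show the following: for each $r$ and almost every $g$, the positive directions of $\hat g^\top r$ are nondegenerate.

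For gated neurons, $\hat g^\top r=B^\top rB$. Its nonzero singular values are simple for some $B$, and hence for almost every $B$, since this is the nonvanishing of a polynomial. Lemma D.2 applies.

For multilinear neurons, the substitution $w=g\theta$ turns the equation for positive directions into
$$\nabla\mathcal U(w;r)-Qw=0,\qquad Q=(gg^\top)^{-1}.$$
Nondegeneracy means that the derivative in $w$ is invertible. All blocks of a nonzero solution are nonzero, so the derivative in the symmetric block-diagonal matrix $Q$ is onto. The parametric transversality theorem gives the claim for almost every $Q$, and thus for almost every $g$.

**Ignition.** The residual $r_0$ ignites its own positive directions, so we need only consider pairs $(F,r)\in Z$ with $F\neq0$ and $r\ne0$. Fix such a pair. For attention and gated neurons, call $r_0$ *bad* if one of its positive directions has $Fv=0$. In part 2 of the theorem, call $r_0$ bad if one of its positive directions does not blow up under $r$. Both conditions are Borel in $(F,r,r_0)$. Ignition can fail only for bad $r_0$, by Lemma D.2 in the first case and by definition in the second.

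The bad $r_0$ form a null set. Indeed, by the previous step and Fubini, almost every $r_0$ has only nondegenerate, hence finitely many, positive directions. Take $g$ as above, orthogonal and uniformly distributed. It rotates these directions so that, almost surely, none is bad. For multilinear neurons this is Lemma D.1. For matrix neurons it holds because $\ker F$ is a proper subspace. Since $\hat g$ preserves Lebesgue measure, Fubini gives the claim.

By (8), the vector $r_0=r+\Lambda F$ is therefore bad only for a null set of $\Lambda\in\mathcal V$. Now let $(F,r)$ range over one manifold $Z'$ in a finite partition of the pairs under consideration. By Fubini, the bad triples $(F,r,\Lambda)$ form a null set in $Z'\times\mathcal V$. Lemma B.1 gives
$$\dim(Z'\times\mathcal V)\le\dim(\mathcal V\times E).$$
So the smooth map $(F,r,\Lambda)\mapsto(\Lambda,r+\Lambda F)$ sends the bad triples to a null set of tasks.

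**Boundedness.** For attention and gated neurons, (7) says that $r$ is normal at $F$ to the manifold of matrices in $E$ of the same rank as $F$. Within this normal space, the condition $\operatorname{rank}r<d-\operatorname{rank}F$ defines a proper algebraic subset. Such pairs $(F,r)$ thus form a set of dimension less than $\dim E$. For each $\Lambda$, almost no $r_0$ equals $r+\Lambda F$ for one of them. Lemma D.3 applies. ∎

### D.5 Proof of Theorem 5

The Gaussian moment computation in [1, Appendix E] gives
$$r_0=N\Sigma^2,\qquad\Lambda F=SF\Sigma,\qquad S=N\Sigma\operatorname{tr}\Sigma+N(N+1)\Sigma^2 .$$
Let $r\in\mathcal C$, and put $\tilde F=S^{1/2}F\Sigma^{1/2}$ and $\tilde r=S^{-1/2}r\Sigma^{-1/2}$. By (7), these two matrices have orthogonal row spaces and orthogonal column spaces. Their singular value decompositions therefore combine into one of their sum, $S^{-1/2}r_0\Sigma^{-1/2}$.

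This sum is diagonal in the eigenbasis $(v_i)$ of $\Sigma$, with distinct squared singular values
$$\mu_i=\frac{N\lambda_i^2}{\operatorname{tr}\Sigma+(N+1)\lambda_i}.$$
Hence, for some $I\subset\{1,\dots,d\}$,
$$r=N\sum_{i\in I}\lambda_i^2v_iv_i^\top,\qquad\ell(r)=\tfrac12\sum_{i\in I}\mu_i,\qquad\operatorname{rank}F=d-|I| .$$

For $d\ge2$, the rational functions $\mu_i$ of the spectrum have poles on distinct hyperplanes. They are thus linearly independent, and their subset sums are distinct for almost every spectrum. This gives (R1), which is immediate for $d=1$. Lemma D.2 gives (R2), and Lemma D.3 gives boundedness.

Up to sign symmetries, the positive directions of $r_0$ are $(1,v_i,v_i)/\sqrt3$. Their utility under each critical residual is nonnegative, so Lemma D.2 gives ignition. Theorem 3 now applies.

Finally, $\mathcal U^*(r_0)=N\lambda_1^2/(3\sqrt3)$. The stated time follows from (3) with $\alpha=\alpha_0\sqrt{2\log H}$. ∎

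### D.6 Proof of Proposition 6

Here $\phi=a\,ww^\top$ and $\mathcal U=a\,w^\top rw$. Almost every dataset gives a regular task, by the argument for gated neurons with $\xi=w$ and $M=2r$. By Theorem 2, every limit curve drops at $\tau_*$ and eventually reaches zero. It remains to show that it is positive just after $\tau_*$.

Almost always $\lambda_{\max}(r_0)\ne-\lambda_{\min}(r_0)$. By symmetry, assume that the former is larger. Then
$$\mathcal U^-(r):=\max\{\mathcal U(\omega;r):|\omega|=1,\ a\le0\}\qquad\text{satisfies}\qquad\mathcal U^-(r_0)<\mathcal U^*(r_0).$$
Note that $\mathcal U^-\ge0$. The quantity $|w|^2-2a^2$ is conserved, so a neuron has $|z|\le1$ both initially and whenever $a=0$. By (2), every neuron with $a<0$ at time $\tau$ has
$$s(\tau)\ge\tfrac13-\int_0^\tau\mathcal U^-(r(t))\,dt .$$
We have $r\to r_0$ on $[0,\tau_*)$, the residual is bounded, and $\tau_*=1/(3\,\mathcal U^*(r_0))$. So for large $H$ the right side is bounded below by a positive constant up to some time $\tau_*+\delta$.

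Until then, the neurons with $a<0$ contribute $O(H\alpha^3)\to0$ to $F$. The others contribute a positive semidefinite matrix. The optimum $\Lambda^{-1}r_0$ is indefinite, so the loss stays bounded away from zero up to time $\tau_*+\delta$. ∎
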